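# Valid Densities from a Few Valid Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for validity-constrained distribution learning remove suspicious mass from a model and must then put it somewhere safe. On a discrete space any training point will do. When the output must have a density, prior work assumes that the models are already partly valid, or that a partly valid density is known in advance. We ask what it costs to obtain one valid density from data, and determine this cost. Let $d$ be the integer part of the VC density of the validity class, which is at most its VC dimension and, for a ReLU network, at most its number of parameters. Then $d+1$ samples and $d$ validity queries yield a density with invalidity exactly zero, at any prescribed confidence. With $n>d$ samples and $m\le d$ queries, the least invalidity attainable at every confidence level is exactly $(d-m)/(n-m)$. Without queries, the sample complexity is $\Theta(d/(\epsilon+\delta))$. The main tool is a Lebesgue density theorem that is uniform over the class: for almost every finite sample, at all small scales, no hypothesis is irregular at more than $d$ of the points.

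## 1 Introduction

A generative model should rarely produce outputs that are ill-formed. Hanneke et al. [1] formalize this with an unknown binary validity function. A learner sees valid samples, may query the validity of other points, and must return a distribution with small loss and little invalid mass. Their algorithms delete the mass they distrust and reassign it to a single point known to be valid.

Rittler and Chaudhuri [2] study the problem for densities on Euclidean space, where that last step is unavailable. Even when the validity function lies in a VC class, their guarantees need a further assumption. Either every model has validity at least $\gamma$, and the query bound grows by $1/\gamma$, or the learner is handed a density of constant validity. This raises a basic question. *How many valid points, and how many queries, does it take to produce one valid density?*

The natural attempt is to spread mass over a small cube around a training point. By Lebesgue's density theorem, almost every valid point has a nearly valid cube around it. But the required size depends on the unknown validity function, and the data may lie arbitrarily close to its boundary. For any rule that picks a cube from one point, a validity region as simple as a short interval can defeat it.

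In this work, we show that the attempt succeeds once several points are used together. A surface with $d$ degrees of freedom cannot pass through $d+1$ generic points, and Theorem 1 extends this principle to every VC class, with no geometric structure assumed. Theorem 2 turns it into learners whose cost need not depend on the confidence or, given $d$ queries, on the validity requirement. Theorem 3 shows that the resulting trade-off is exactly optimal.

We then return to the full learning problem. Theorem 4 removes both extra assumptions of [2], along with the query overheads they bring. Theorem 5 shows that some restriction on the validity function is needed: without one, requiring a density raises the query cost from logarithmic to linear in the number of models.

## 2 Related Work

The learning model is due to [1], and its formulation for densities with a VC validity class is due to [2]. The closest result on our question is by Wu, Grama and Szpankowski [3], who learn non-hallucinating models from valid samples alone. We compare with it in Section 3.4.

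Producing new valid examples from old ones is also the goal of language generation in the limit [4], whose statistical version is studied in [5]. That literature works over countable domains, where a new example is one not seen before. Absolute continuity is a continuous analogue of this requirement.

Adams and Nobel [6] proved that a VC class can be uniformly approximated by finite partitions, and we use their theorem. It says that each hypothesis is regular at most points, and it gives no rate. Theorem 1 reverses the quantifiers: for almost every sample, each hypothesis is regular at all but a fixed number of the points.

VC density goes back to Assouad [7]. In model theory it bounds dp-rank, the number of independent sequences that one parameter can cut [8], and Theorem 1 can be read as a measure-theoretic counterpart of that fact. Our proofs also use the ghost-sample argument of Vapnik and Chervonenkis [9], the $\epsilon$-net theorem [10], and the limited independence of random polynomials [11].

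## 3 Preliminaries

### 3.1 Problem Setup

Let $\mathcal X\subset\mathbb R^p$ be a Borel set, with Lebesgue measure $\lambda$ normalized so that $\lambda(\mathcal X)=1$. The validity function $v:\mathcal X\to\{0,1\}$ is an unknown member of a known class $\mathcal V$. A distribution $q$ has validity $V(q)=q(\{v=1\})$ and invalidity $I(q)=1-V(q)$. It is *fully-valid* if $I(q)=0$.

We write $f_q$ for the density of $q$, and $u_E$ for the uniform distribution on a set $E$ of positive measure. The data distribution $P$ is fully-valid and has a density. Nothing else is assumed about it, and in particular $f_P$ may be unbounded.

### 3.2 Goal of Learning

A learner draws $n$ i.i.d. samples from $P$, evaluates $v$ at up to $m$ adaptively chosen points, and outputs a distribution $\hat q$ **with a density**. It may be randomized. In Section 4 the goal is only that $I(\hat q)\le\epsilon$ with probability at least $1-\delta$. We call such an output a *seed*.

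In Section 5 we restore the loss requirement of [1, 2]. The learner is also given a finite class $\mathcal Q$ of densities and a non-increasing loss $l$, and must nearly minimize $L_P(q;l)=\mathbb E_{X\sim P}[l(f_q(X))]$.

### 3.3 VC Density

Let $\Pi(N)$ be the largest number of labelings that $\mathcal V$ induces on $N$ points. The *VC density* of $\mathcal V$ is $\inf\{s:\Pi(N)=O(N^s)\}$, and $d$ denotes its integer part. By the Sauer–Shelah lemma, $d$ is at most the VC dimension $D$.

It can be much smaller. A family with $W$ real parameters that is definable in an o-minimal structure has VC density at most $W$ [8]. This covers ReLU networks of any depth $L$, whose VC dimension can be of order $WL\log(W/L)$ [12].

### 3.4 Summary of Previous Results

For losses in $[0,M]$, the algorithm of [1] reaches excess loss $\epsilon_1$ and invalidity $\epsilon_2$ with $O(M^2\log|\mathcal Q|/\epsilon_1^2\epsilon_2)$ queries, for an arbitrary $v$. Its output may contain an atom.

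For densities and $v\in\mathcal V$, Theorem 3 of [2] uses $\tilde O(D/\gamma\epsilon_2)$ queries when all models have validity at least $\gamma$. Theorem 4 of [2] uses $\tilde O(D/\epsilon_1\epsilon_2)$ queries under the capped log-loss, given a density of constant validity.

The best bound we know for finding a seed follows from [3]. After
$$n=O\!\left(\frac{D\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$
samples, with probability $1-\delta$, the distribution $P$ has invalidity at most $\epsilon$ under every hypothesis consistent with the sample. The learner can output any density with this property. The bound diverges as $\epsilon\to0$ or $\delta\to0$.

## 4 Finding a Valid Density

### 4.1 Towards a Uniform Density Theorem

Let $C_j(x)$ be the intersection of $\mathcal X$ with the dyadic cube of side $2^{-j}$ containing $x$. We call it a *cell*. For almost every $x$, all of these cells have positive measure. For $h\in\mathcal V$, define
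$$\varphi_j(h,x)=\frac{\lambda\{y\in C_j(x):h(y)\ne h(x)\}}{\lambda(C_j(x))}.$$

The dyadic form of Lebesgue's theorem says that $\varphi_j(h,x)\to0$ for each fixed $h$ and almost every $x$. It fails when $h$ may depend on $x$ and $j$. Our first result bounds the number of points at which it can fail simultaneously.

**Theorem 1.** *Suppose $\mathcal V$ has finite VC density, with integer part $d$. For every $n$, for $\lambda^n$-almost every $(x_1,\dots,x_n)$, and for every $\xi>0$, there is a $j_0$ such that*
$$\#\{i:\varphi_j(h,x_i)>\xi\}\le d\qquad\text{for all } j\ge j_0 \text{ and all } h\in\mathcal V.$$

The bound does not depend on $n$, on $p$, or on the constant hidden in the growth of $\Pi$. The proof uses only a probability measure and a refining sequence of countable partitions that generates the Borel sets. It therefore applies equally to an autoregressive model on infinite sequences, with cells given by prefixes.

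### 4.2 Attaining Exact Validity

The condition in Theorem 1 does not mention $v$, so a learner can refine the cells until it holds. All but $d$ of them are then nearly valid. To pass from nearly valid to fully-valid, we use the following result.

**Theorem (Adams and Nobel [6]).** *Let $\mathcal V$ have finite VC dimension, let $\mu$ be a probability measure, and let $\xi>0$. There is a finite measurable partition such that, for each $h\in\mathcal V$, the pieces on which $h$ is not $\mu$-almost everywhere constant have total $\mu$-measure at most $\xi$.*

For each cell $C$ of positive measure, fix such a partition $\pi(C,\xi)$ for $\mu=u_C$.

> **Algorithm 1: Building a Seed**
>
> Input: $\mathcal V$, samples $x_1,\dots,x_n$, a query budget $m$, and a tolerance $\xi$.
>
> 1. Let $J$ be the least $j$ such that every $h\in\mathcal V$ with $h(x_1)=\dots=h(x_n)=1$ has $\varphi_j(h,x_i)>\xi$ for at most $d$ indices $i$.
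> 2. For each $i$, draw $y_i$ uniformly from $C_J(x_i)$. Let $E_i$ be the piece of $\pi(C_J(x_i),\xi)$ containing $y_i$.
> 3. Query $y_1,\dots,y_m$. If some $y_i$ is valid, return $u_{E_i}$.
> 4. Otherwise return $\frac1{n-m}\sum_{i>m}u_{E_i}$.

**Theorem 2.** *Let $0\le m\le d<n$ and $\delta\in(0,1)$, and set $\xi=\delta/2n$. For every $v\in\mathcal V$ and every fully-valid $P$ with a density, the following hold.*

*(a) With probability one, $J$ is finite and $\frac1n\sum_i u_{C_J(x_i)}$ has invalidity at most $d/n+\xi$.*

*(b) With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$I(\hat q)\le\frac{d-m}{n-m}.$$

*(c) For a uniformly random index $i$, the distribution $u_{E_i}$ is fully-valid with probability at least $1-d/n-\delta$.*

Parts (a) and (c) use no queries. Part (b) with $m=d$ and $n=d+1$ gives a fully-valid density at a cost independent of $\delta$. For example, if validity is decided by a network with $W$ parameters, then $W+1$ samples and $W$ queries suffice.

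Higher confidence is paid for with smaller cells. On well-behaved data the cells in part (a) need not be very small.

**Proposition 1.** *Let $\Pi(N)=O(N^s)$ with $s<d+1$, and put $\omega_j=\sup_{h\in\mathcal V}\int\varphi_j(h,x)\,d\lambda(x)$. If $f_P\le\beta$, then*
$$\Pr(J>j)\le A\,(n\beta/\xi)^{d+1}\,\omega_j^{\,d+1-s},$$
*where $A$ depends only on $\mathcal V$ and $s$.*

For halfspaces in a cube of fixed dimension, $\omega_j=O(2^{-j})$. The side length is then typically at least polynomial in $\xi/n\beta$, although the learner does not know $\beta$.

### 4.3 Discussion of Optimality

A learner might hope to do better by interpolating between samples, or by placing its queries more cleverly. In the worst case neither helps.

**Theorem 3.** *Let $d,n\ge1$. Each statement below holds for some class $\mathcal V$ on $[0,1)^2$ of VC density at most $d$ and VC dimension $O(d)$. The class may depend on $d$, $n$ and, in (a), on $\delta$. An instance means some $v\in\mathcal V$ and a fully-valid $P$ with a density.*

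*(a) Let $n\le d$ and $\delta>0$. For every learner with any fixed query budget, and every $\gamma>0$, there is an instance on which $\Pr(V(\hat q)\ge\gamma)\le\delta$.*

*(b) Let $0\le m<d<n$. For every learner with $m$ queries, and every $\xi>0$, there is an instance on which*
$$\Pr\left(I(\hat q)\ge\frac{d-m}{n-m}-\xi\right)\ge\frac{n!}{2n^n\binom nd}.$$

*(c) Let $n\ge d$. For every learner without queries, there is an instance on which $\mathbb E[I(\hat q)]>d/(6n)$.*

Part (a) gives a sharp threshold. With $d$ samples no bounded number of queries is useful, while $d+1$ samples permit exact validity. The probability in (b) does not depend on the learner, so $(d-m)/(n-m)$ is exactly the least invalidity attainable at every confidence level. Part (c) settles the query-free problem at fixed confidence.

**Corollary 1.** *Let $d\ge1$, $\epsilon\ge0$, $\delta>0$ and $\epsilon+\delta\le1/6$. In the worst case over classes of VC density at most $d$, the number of samples needed to find a seed without queries is $\Theta(d/(\epsilon+\delta))$. The same holds with VC dimension in place of VC density, once it exceeds an absolute constant.*

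Thus it is enough for either $\epsilon$ or $\delta$ to be large, and no logarithmic factor appears.

The constant in Theorem 1 can also be determined for each individual class, up to a factor of two. Call a $k$-tuple *fragile* if, for every $\eta>0$, there are $h,h'\in\mathcal V$ that disagree at all $k$ points and satisfy $\lambda(h\ne h')\le\eta$. Let $\kappa$ be the supremum of those $k$ for which fragile $k$-tuples have positive measure, with $\kappa=0$ if there are none. Let $d^*$ be the least integer that can replace $d$ in the conclusion of Theorem 1, or $\infty$ if there is none.

**Proposition 2.** *If $\mathcal V$ is totally bounded in $L^1(\lambda)$, then $\kappa/2\le d^*\le\kappa$. Otherwise $d^*=\infty$.*

## 5 Using a Seed in Training

A seed sits close to the training points and has no loss guarantee of its own. Its role is to receive the mass removed from a model that does have one.

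### 5.1 Algorithm

Algorithm 2 of [2] restricts the empirical risk minimizer to an estimate of the valid region and renormalizes. Renormalizing magnifies the errors of the estimate, which is the source of the factor $1/\gamma$. We keep the first steps of that algorithm and then reassign the removed mass as in [1], with a seed in place of an atom.

> **Algorithm 2: Restriction with a Seed**
>
> 1. Let $\tilde q$ minimize the empirical loss over $\mathcal Q$ on a sample from $P$.
> 2. Draw a fresh sample from $P$ and label it valid. Draw a sample from $\tilde q$ and label it by queries. Choose $\hat v\in\mathcal V$ consistent with both.
> 3. Run Algorithm 1 with $n=d+1$ and $m=d$ to obtain a seed $\mathcal D$.
> 4. Return the density $f_{\hat q}=f_{\tilde q}\,\hat v+\tilde q(\{\hat v=0\})\,f_{\mathcal D}$.

### 5.2 Guarantees

**Theorem 4.** *Let $\mathcal V$ have VC dimension at most $D$, where $D\ge1$, and let $l:[0,\infty)\to[0,M]$ be non-increasing. Let $0<\epsilon_1\le M/2$ and $0<\epsilon_2,\delta\le1/2$. With*
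$$O\!\left(\frac{M^2\log(|\mathcal Q|/\delta)}{\epsilon_1^2}+\frac{M\,(D\log(M/\epsilon_1)+\log(1/\delta))}{\epsilon_1}\right)$$
*samples and*
$$O\!\left(\frac{D\log(1/\epsilon_2)+\log(1/\delta)}{\epsilon_2}\right)$$
*queries, Algorithm 2 outputs a density that, with probability at least $1-\delta$, satisfies*
$$L_P(\hat q;l)\le\min_{q\in\mathcal Q}L_P(q;l)+\epsilon_1\quad\text{and}\quad I(\hat q)\le\epsilon_2.$$
*If all models have density at most $\beta\ge1$, the same holds for the $M$-capped log-loss, with $M+\log\beta$ in place of $M$.*

The sample bound is that of [2]. The query bound loses the factor $1/\gamma$ of their Theorem 3 and the factor $1/\epsilon_1$ of their Theorem 4, and no model or auxiliary distribution is assumed to have any validity.

### 5.3 Dropping the Validity Class

The algorithm of [1] needs no class $\mathcal V$. It assumes only that some model in $\mathcal Q$ is fully-valid. That assumption no longer gives a query bound logarithmic in $|\mathcal Q|$ once the output must have a density.

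**Theorem 5.** *For every $N$ there is a class $\mathcal Q$ of $N$ densities with the following property. For every $n$ and every learner that uses $n$ samples and $m$ queries and outputs a density, there are a validity function and a fully-valid $P$ with a density such that $\mathcal Q$ contains a fully-valid model, yet*
$$\Pr(I(\hat q)\le1/3)\le\frac{m+2}{N}.$$

## 6 Conclusion

Validity by itself has an exact price, set by the VC density of the validity class. Given $d$ queries, that price depends on neither the validity requirement nor the confidence. The valid density assumed in earlier work can therefore be built from the data.

Our results are information-theoretic, and we have not addressed the computation of $J$ or of the partitions. Finite VC density is also not necessary for finding a seed: if the valid region is convex, the simplex spanned by $p+1$ samples is fully-valid. Characterizing all classes that admit a seed from boundedly many samples remains open.

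## References

[1] S. Hanneke, A. Kalai, G. Kamath, C. Tzamos. Actively avoiding nonsense in generative models. COLT, 2018.

[2] N. Rittler, K. Chaudhuri. Distribution learning with valid outputs beyond the worst-case. NeurIPS, 2024.

[3] C. Wu, A. Grama, W. Szpankowski. No free lunch: fundamental limits of learning non-hallucinating generative models. ICLR, 2025.

[4] J. Kleinberg, S. Mullainathan. Language generation in the limit. NeurIPS, 2024.

[5] A. Kalavasis, A. Mehrotra, G. Velegkas. On the limits of language generation: trade-offs between hallucination and mode collapse. arXiv:2411.09642.

[6] T. M. Adams, A. B. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. Bernoulli, 2012.

[7] P. Assouad. Densité et dimension. Annales de l'Institut Fourier, 1983.

[8] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. Transactions of the AMS, 2016.

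[9] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and its Applications, 1971.

[10] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM, 1989.

[11] A. Joffe. On a set of almost deterministic $k$-independent random variables. Annals of Probability, 1974.

[12] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

## 7 Appendix

### 7.1 Measure Theoretic Conventions

All classes are Borel-parametrized. That is, $\mathcal V=\{h_\theta\}$, where $\theta$ ranges over a standard Borel space and $(\theta,x)\mapsto h_\theta(x)$ is Borel. This includes countable classes and neural networks. The sets below that are defined by the existence of a hypothesis are then analytic, and hence universally measurable.

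A learner's queries and output density are measurable functions of its sample, its internal randomness and the answers it receives. We may assume that it outputs a density for every string of answers.

We use the $\epsilon$-net theorem in the following form [10]. If a class of sets has VC dimension $D$, then with probability $1-\delta$ an i.i.d. sample of size $O((D\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ meets every member of measure greater than $\epsilon$. The disagreement sets $\{h\ne h'\}$ of a class of VC dimension $D$ have VC dimension $O(D)$.

### 7.2 Analysis of the Uniform Density Theorem

We first show that a class of rare sets seldom contains a random $k$-tuple, unless it has about $N^k$ traces on $N$ points.

**Lemma 1.** *Let $t,k\ge1$ be integers. Let $\mathcal F$ be a class of sets with growth function $\Pi_{\mathcal F}$, each of measure at most $1/(2t)$ under a probability measure $\mu$. Then the set $B=\bigcup_{F\in\mathcal F}F^k$ satisfies*
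$$\mu^k(B)\le\frac{2\,\Pi_{\mathcal F}(t+k)}{\binom{t+k}{k}}.$$

*Proof.* Draw $z_1,\dots,z_{t+k}$ independently from $\mu$. For a $k$-subset $R$ of the indices, let $A_R$ be the event that some $F\in\mathcal F$ has $\{i:z_i\in F\}=R$.

If the first $k$ points lie in some $F$, the other $t$ points all miss that $F$ with probability at least $1/2$. Hence $\Pr(A_{\{1,\dots,k\}})\ge\mu^k(B)/2$. By exchangeability, all the events $A_R$ have the same probability. At most $\Pi_{\mathcal F}(t+k)$ of them occur at once, and taking expectations gives the claim. ∎

Next we approximate $\mathcal V$ by a finite subclass, so that the errors of a single hypothesis rarely cover $d+1$ random points. Choosing the approximation by its trace on a net keeps the number of error patterns small.

**Lemma 2.** *Let $k=d+1$ and $\eta>0$. There are a finite $\mathcal G\subset\mathcal V$ and a map $h\mapsto\bar h$ from $\mathcal V$ to $\mathcal G$ such that*
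$$B=\{x\in\mathcal X^k:\ \text{some }h\in\mathcal V\text{ has }h(x_i)\ne\bar h(x_i)\text{ for all }i\}$$
*has $\lambda^k(B)\le\eta$.*

*Proof.* Choose $s<k$ with $\Pi(N)=O(N^s)$. The class has finite VC dimension. So there is a constant $a\ge1$ such that, for all large $N$, some set $Z$ of at most $N$ points has the following property: hypotheses that agree on $Z$ disagree on a set of measure at most $a\log N/N$.

Let $\mathcal G$ contain one hypothesis for each labeling of $Z$ induced by $\mathcal V$, and let $\bar h$ be the one that agrees with $h$ on $Z$. Put $\mathcal F=\{\{h\ne\bar h\}:h\in\mathcal V\}$ and $t=\lfloor N/(2a\log N)\rfloor$. Every member of $\mathcal F$ has measure at most $1/(2t)$.

The trace of $\{h\ne\bar h\}$ on a set $Y$ is determined by the values of $h$ on $Z\cup Y$. For large $N$ we have $t+k\le N$, and so $\Pi_{\mathcal F}(t+k)\le\Pi(2N)$. Lemma 1 now gives
$$\lambda^k(B)\le\frac{2\,k!\,\Pi(2N)}{t^k}=O\big(N^{s-k}\log^kN\big).$$
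This tends to zero as $N\to\infty$. ∎

To prove the theorem, we observe that if $h$ changes value between two points and $\bar h$ does not, then $h$ and $\bar h$ disagree at one of the two.

*Proof of Theorem 1.* Let $k=d+1$. It suffices to treat $n=k$, since a longer tuple has finitely many $k$-subtuples and a shorter one satisfies the claim trivially.

Fix $\eta>0$ and take $\mathcal G$ and $B$ from Lemma 2. Enlarge $B$ to a Borel set of the same measure. For $x\in\mathcal X^k$ and $R\subset\{1,\dots,k\}$, let $b_j^R(x)$ be the probability of landing in $B$ when the coordinates $x_i$ with $i\in R$ are replaced by independent uniform points of $C_j(x_i)$.

The function $b_j^R$ is the conditional expectation of $\mathbf 1_B$ given the level-$j$ cells of the coordinates in $R$ and the exact values of the other coordinates. These $\sigma$-algebras increase to the Borel $\sigma$-algebra. By martingale convergence, $b_j^R\to\mathbf 1_B$ almost everywhere. For the same reason, $\varphi_j(g,x_i)\to0$ almost everywhere for each $g\in\mathcal G$. Thus, for almost every $x\notin B$,
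$$\Delta_j(x):=\sum_{R}b_j^R(x)+\sum_{g\in\mathcal G}\sum_{i=1}^k\varphi_j(g,x_i)\longrightarrow0.$$

Now let $h\in\mathcal V$ be arbitrary, and draw $y_i$ independently and uniformly from $C_j(x_i)$. Consider the event that $h(y_i)\ne h(x_i)$ for all $i$. On this event there are two possibilities.

- For some $i$, $\bar h(y_i)\ne\bar h(x_i)$.
- For every $i$, the functions $h$ and $\bar h$ disagree at exactly one of $x_i$ and $y_i$. Then one of the $2^k$ tuples obtained by choosing $x_i$ or $y_i$ in each coordinate lies in $B$.

A union bound gives
$$\prod_{i=1}^k\varphi_j(h,x_i)\le\Delta_j(x).$$
The right side does not depend on $h$. Once $\Delta_j(x)\le\xi^k$, no hypothesis has $\varphi_j(h,x_i)>\xi$ at all $k$ points.

The conclusion therefore holds outside a set of measure at most $\eta$. Since $\eta$ was arbitrary, it holds almost everywhere. ∎

*Proof of Proposition 2.* Suppose that $\mathcal V$ is totally bounded and $\kappa<\infty$, and put $k=\kappa+1$. Let $B(\eta)$ be the set of $k$-tuples contained in some disagreement set $\{h\ne h'\}$ of measure at most $\eta$. As $\eta\downarrow0$, these sets decrease to the set of fragile $k$-tuples, which is null.

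Take a finite $\eta$-cover $\mathcal G\subset\mathcal V$, and let $\bar h$ be its first member within distance $\eta$ of $h$. The resulting set $B$ lies in $B(\eta)$, so the conclusion of Lemma 2 holds for this $k$. The proof of Theorem 1 used nothing else about $\mathcal V$. Hence $d^*\le\kappa$.

Next let $x$ be a fragile $k$-tuple whose cells have positive measure. For any $j$, choose $h,h'$ that disagree at every $x_i$ and satisfy $\lambda(h\ne h')\le\frac14\min_i\lambda(C_j(x_i))$. Wherever the two agree, exactly one of them differs from its own value at $x_i$. So $\varphi_j(h,x_i)+\varphi_j(h',x_i)\ge3/4$ for each $i$, and one of the two has $\varphi_j>1/3$ at $k/2$ or more of the points. Hence $d^*\ge\kappa/2$.

Finally, suppose that $\mathcal V$ is not totally bounded. Then some $L^1$-separated sequence $h_1,h_2,\dots$ converges weakly in $L^2$ to a function $\psi$ with values in $[0,1]$. If $\psi$ were $\{0,1\}$-valued almost everywhere, the convergence would hold in $L^1$, contradicting separation. So $E=\{2\xi<\psi<1-2\xi\}$ has positive measure for some $\xi>0$.

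For almost every $x\in E^n$ and all large $j$, the average of $\psi$ over each $C_j(x_i)$ lies in $(\xi,1-\xi)$. For each such $j$, the same is true of $h_a$ when $a$ is large. Then $\varphi_j(h_a,x_i)>\xi$ at all $n$ points. As $n$ is arbitrary, $d^*=\infty$. ∎

### 7.3 Analysis of the Seed Algorithm

*Proof of Theorem 2.* Since $P^n$ is absolutely continuous with respect to $\lambda^n$, Theorem 1 shows that $J$ is finite almost surely. Also $v(x_i)=1$ for all $i$ almost surely, so $v$ is among the hypotheses checked in Step 1.

Call an index $i$ *good* if $\varphi_J(v,x_i)\le\xi$, which says that $I(u_{C_J(x_i)})\le\xi$. At least $n-d$ indices are good. This proves (a).

Condition on the sample. For each $i$, the probability that $v$ is not almost everywhere constant on $E_i$ is at most $\xi$. If it is constant there, the constant equals $v(y_i)$ almost surely. For each good $i$, we have $\Pr(v(y_i)=0)\le\xi$. So with probability at least $1-2n\xi=1-\delta$, both of the following hold:

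- $V(u_{E_i})=v(y_i)$ for every $i$;
- at most $d$ of the points $y_i$ are invalid.

Part (c) follows at once. For (b), an output returned in Step 3 is fully-valid. If Step 4 is reached, then $m$ invalid points have already been found. At most $d-m$ of the remaining $n-m$ pieces are invalid, and the others are fully-valid. ∎

*Proof of Proposition 1.* Let $k=d+1$, and let $\mu$ be the law of a pair $(x,y)$ with $x\sim\lambda$ and $y$ uniform on $C_j(x)$. The sets $F_h=\{(x,y):h(x)\ne h(y)\}$ have $\mu(F_h)\le\omega_j\le1/2$, and they have at most $\Pi(2N)$ traces on $N$ pairs. Lemma 1 with $t=\lfloor1/(2\omega_j)\rfloor$ gives
$$\mu^k\Big(\bigcup_hF_h^k\Big)\le A\,\omega_j^{\,k-s}.$$
If $\omega_j=0$, let $t\to\infty$ instead.

Suppose some $h$ has $\varphi_j(h,x_i)>\xi$ at each of $k$ points. Conditionally on these points, the $k$ pairs all lie in $F_h$ with probability at least $\xi^k$. Such tuples therefore have $\lambda^k$-measure at most $A\,\xi^{-k}\omega_j^{\,k-s}$.

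If $J>j$, one of at most $n^k$ subtuples of the sample is of this kind. Since $P^k\le\beta^k\lambda^k$, the claim follows. ∎

### 7.4 Lower Bounds

All of our lower bounds use one construction. It replaces some regions of the space by tiny valid islands, placed so that any $d$ samples from them look uniform.

Divide $[0,1)^2$ into $K$ equal vertical *columns*. Label them by distinct elements of $\mathbb F_b$, where $b\ge K$ is prime. Write $\sigma(x)$ for the label of the column of $x$, and $x^{(1)},x^{(2)},\ldots\in\mathbb F_b$ for the base-$b$ digits of its height.

A *code* of depth $j$ is a sequence $c=(c_1,\dots,c_j)$ of polynomials over $\mathbb F_b$ of degree less than $d$. It defines the set
$$T_c=\{x:\ x^{(a)}=c_a(\sigma(x))\text{ for all }a\le j\}.$$
This set has one box in each column, and $\lambda(T_c)=b^{-j}$.

For a set $H$ of columns, identified with its union, define
$$v_{H,c}=\mathbf 1_{H^{\mathsf c}}+\mathbf 1_{H\cap T_c},\qquad f_{P_{H,c}}=\mathbf 1_{H^{\mathsf c}}+b^j\,\mathbf 1_{H\cap T_c}.$$
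Then $P_{H,c}$ is fully-valid under $v_{H,c}$ and gives each column mass $1/K$. For a family $\mathcal H$ of column sets, let $\mathcal V(\mathcal H)$ consist of all $v_{H,c}$ with $H\in\mathcal H$ and $c$ of any depth.

Allowing every depth does not increase the complexity of the class.

**Lemma 3.** *The class $\mathcal V(\mathcal H)$ has VC density at most $d$. If $\mathcal H$ has VC dimension $O(d)$, so does $\mathcal V(\mathcal H)$.*

*Proof.* We count the traces of the sets $T_c$ on $N$ points. Recall that a laminar family, in which any two sets are nested or disjoint, has at most $2N$ nonempty traces on $N$ points.

The boxes form a laminar family. So at most $\sum_{i<d}\binom{2N}{i}$ traces meet fewer than $d$ columns.

For the remaining traces, call a set of $d$ of the points in distinct columns a *transversal*. Interpolating digit by digit assigns to each transversal an infinite sequence of polynomials. The transversal lies in $T_c$ exactly when this sequence begins with $c$. As $c$ varies, the collections of transversals contained in $T_c$ therefore form a laminar family on at most $\binom Nd$ elements. A trace that meets at least $d$ columns is the union of its transversals, so there are at most $2\binom Nd$ such traces.

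It follows that
$$\Pi(N)\le2\,\Pi_{\mathcal H}(N)\sum_{i\le d}\binom{2N}{i}.$$
Since $\mathcal H$ is finite, this is $O(N^d)$. If $\mathcal H$ has VC dimension $O(d)$, the Sauer–Shelah lemma makes the bound less than $2^N$ when $N$ is a large constant multiple of $d$. ∎

The next lemma records that the islands are invisible in the sample, and that no fixed density gives them appreciable mass. Let $G_H$ be the set of $n$-tuples whose points lie in distinct columns, at most $d$ of which belong to $H$.

**Lemma 4.** *(i) Fix $H$. If $c$ is a uniformly random code of depth $j$ and $S\sim P_{H,c}^n$, then the law of $S$ agrees with $\lambda^n$ on $G_H$.*

*(ii) For a distribution $q$ with a density, put $e_j(q)=b^{-j/2}+\int(f_q-b^{j/2})_+\,d\lambda$. Then $q(T_c)\le e_j(q)\le2$ for every code of depth $j$, and $e_j(q)\to0$ as $j\to\infty$.*

*Proof.* A random polynomial of degree less than $d$ takes independent uniform values at any $d$ distinct arguments. So if a tuple in $G_H$ has $r$ points in $H$, they all lie in $T_c$ with probability $b^{-jr}$. In that case the density of $P_{H,c}^n$ at the tuple is $b^{jr}$, and otherwise it is zero. The average is $1$, which proves (i).

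For (ii), integrate $f_q\le b^{j/2}+(f_q-b^{j/2})_+$ over $T_c$, and use dominated convergence. ∎

In each argument below we fix the learner, take $j$ large, and draw the instance at random. A bound on the average then holds for some fixed instance.

*Proof of Theorem 3(a).* Let $\mathcal H$ have a single member $H$, the set of all columns, so that the valid region is $T_c$. Choose $K\ge n^2/\delta$. The sample lies in $G_H$ except with probability $n^2/(2K)\le\delta/2$.

For a sample $x$ and internal randomness $\rho$, a learner with $m$ queries has at most $2^m$ possible outputs $q_{x,\rho,a}$, indexed by the answer string $a$. Whatever the answers are,
$$V(\hat q)\le\max_a e_j(q_{x,\rho,a}).$$
The right side tends to zero for each $(x,\rho)$. By Lemma 4(i), the law of the sample on $G_H$ does not depend on $j$. Hence $\Pr(V(\hat q)\ge\gamma)\le\delta/2+o(1)$ as $j\to\infty$. ∎

*Proof of Theorem 3(b).* Take $K=n$, and let $\mathcal H$ consist of all sets of $d$ columns. Let $G$ be the set of tuples with one point in each column. Then $\lambda^n(G)=n!/n^n$, and $G\subset G_H$ for every $H\in\mathcal H$.

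For $x\in G$ and internal randomness $\rho$, simulate the learner as follows. Answer a query "valid" exactly when it has the same height as the sample point in its column. Let $q_{x,\rho}$ be the output.

Choose $m$ columns that include all the queried ones. Add the $d-m$ remaining columns to which $q_{x,\rho}$ gives most mass, and call the result $H(x,\rho)$. If the first $m$ columns have total mass $\alpha$, then
$$q_{x,\rho}(H(x,\rho))\ge\alpha+(1-\alpha)\frac{d-m}{n-m}\ge\frac{d-m}{n-m}.$$

There is a finite $j_0(x,\rho)$ with two properties. First, each query answered "invalid" differs from the sample point of its column within the first $j_0$ digits. Second, $e_j(q_{x,\rho})\le\xi$ for all $j\ge j_0$.

Suppose that the true instance has $H=H(x,\rho)$ and depth $j\ge j_0(x,\rho)$, and that the sample is $x$. In each column of $H$, the valid box is the one containing the sample point. The true answers therefore match the simulated ones, the output is $q_{x,\rho}$, and
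$$I(\hat q)\ge q_{x,\rho}(H)-q_{x,\rho}(T_c)\ge\frac{d-m}{n-m}-\xi.$$

Draw $H$ and $c$ uniformly. By Lemma 4(i), the event just described has probability
$$\binom nd^{-1}\Pr_{x\sim\lambda^n,\ \rho}\big(x\in G,\ j_0(x,\rho)\le j\big).$$
As $j\to\infty$, this tends to $\binom nd^{-1}n!/n^n$. ∎

*Proof of Theorem 3(c).* By Bertrand's postulate there is a prime $r\in[2n/d,\,4n/d]$. Index the columns by the vectors $z\in\mathbb F_r^{2d+4}$. Since $r^d\ge(2n/d)\,2^{d-1}\ge2n$, we have $K\ge64n^2$. So $n$ uniform points lie in distinct columns with probability at least $127/128$.

Let $H=\{z:\langle a,z\rangle=a_0\}$, with $(a,a_0)$ uniformly random, and let $\mathcal H$ be the family of these sets. They are the zero sets of a vector space of functions of dimension $2d+5$, so $\mathcal H$ has VC dimension at most $2d+5$. The events $\{z\in H\}$ are pairwise independent, each with probability $w=1/r$.

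Fix a tuple $x$ with distinct columns, and fix any column $z$. Given $z\in H$, the expected number of points of $x$ in the other columns of $H$ is at most $nw$. If that number is less than $d$, then $x\in G_H$. By Markov's inequality,
$$\Pr_H(z\in H,\ x\in G_H)\ge w\Big(1-\frac{nw}{d}\Big)\ge\frac{3d}{16n},$$
where the last step uses $nw/d\in[1/4,1/2]$.

Let $q_{x,\rho}$ be the learner's output. It does not depend on $H$, so averaging over $z$ according to its column masses gives
$$\mathbb E_H\big[\mathbf 1_{G_H}(x)\,q_{x,\rho}(H)\big]\ge\frac{3d}{16n}.$$
With $c$ uniform, Lemma 4 now yields
$$\mathbb E[I(\hat q)]\ge\mathbb E_{H,\rho}\int_{G_H}\big(q_{x,\rho}(H)-e_j(q_{x,\rho})\big)\,d\lambda^n(x)\ge\frac{127}{128}\cdot\frac{3d}{16n}-o(1).$$
For large $j$ this exceeds $d/(6n)$. ∎

*Proof of Corollary 1.* Let $n=\lceil3d/(\epsilon+\delta)\rceil$. If $\epsilon\ge\delta/2$, then $d/n\le\epsilon$, and Theorem 2(b) with $m=0$ applies. Otherwise $d/n\le\delta/2$, and Theorem 2(c) applies with $\delta/2$ in place of $\delta$.

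Conversely, a successful learner has $\mathbb E[I(\hat q)]\le\epsilon+\delta$. A learner may ignore samples, so Theorem 3(c) gives $\max(n,d)>d/(6(\epsilon+\delta))\ge d$. Hence $n>d/(6(\epsilon+\delta))$.

The statement for VC dimension follows because $d\le D$ always, while the classes of Theorem 3 have $D=O(d)$. ∎

### 7.5 Analysis of Training with a Seed

*Proof of Theorem 4.* With the stated sample sizes, each of the following holds with probability at least $1-\delta/4$.

1. $L_P(\tilde q;l)\le\min_{q\in\mathcal Q}L_P(q;l)+\epsilon_1/2$, by Hoeffding's inequality and a union bound.
2. $P(\{\hat v=0\})\le\epsilon_1/(2M)$, by the $\epsilon$-net theorem for $P$.
3. $\tilde q(\{\hat v\ne v\})\le\epsilon_2$, by the $\epsilon$-net theorem for $\tilde q$.
4. $I(\mathcal D)=0$, by Theorem 2(b), using $d+1\le D+1$ samples and $d\le D$ queries.

Suppose all four hold. On $\{\hat v=1\}$ we have $f_{\hat q}\ge f_{\tilde q}$, so the loss does not increase there. Elsewhere it increases by at most $M$. Therefore
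$$L_P(\hat q;l)\le L_P(\tilde q;l)+M\,P(\{\hat v=0\})\le\min_{q\in\mathcal Q}L_P(q;l)+\epsilon_1.$$
The seed contributes no invalid mass, so $I(\hat q)=\tilde q(\{\hat v=1,\ v=0\})\le\epsilon_2$.

For the capped log-loss $l$, apply this result to $l'=\max(l+\log\beta,\,0)$, which takes values in $[0,M+\log\beta]$. This loss is at least $l+\log\beta$ everywhere, with equality on the densities of $\mathcal Q$. The guarantee for $l'$ thus implies the one for $l$. ∎

*Proof of Theorem 5.* Let the domain consist of two unit squares; the normalization of $\lambda$ plays no role here. Divide the second square into $N$ equal parts, and let $\mathcal Q$ consist of the uniform distributions on them.

On the first square, use the construction of Theorem 3(a) with $d=n$, and let $P=P_{H,c}$. Declare valid the set $T_c$ together with one part $i^*$ of the second square, chosen uniformly and independently of $c$. Then $P$ and one model in $\mathcal Q$ are fully-valid.

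By the argument for Theorem 3(a), we may take $K$ and $j$ so large that $\Pr(\hat q(T_c)\ge1/6)\le1/N$. Outside this event, $I(\hat q)\le1/3$ requires $\hat q$ to give part $i^*$ mass greater than $1/2$.

Simulate the learner with truthful answers on the first square and the answer "invalid" throughout the second. This run is independent of $i^*$. It queries at most $m$ parts, and its output gives mass greater than $1/2$ to at most one part. Unless $i^*$ is among these $m+1$ parts, the true run is identical to the simulated one and gives part $i^*$ mass at most $1/2$. Hence
$$\Pr(I(\hat q)\le1/3)\le\frac{m+1}{N}+\frac1N.$$
Some fixed choice of $c$ and $i^*$ satisfies the same bound. ∎
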